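# Maximum Flows, Electrical Flows and the Learning Coefficient of the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular learning theory measures the complexity of a policy by the local learning coefficient (LLC) $\lambda$ of the regret. We compute this invariant for tabular policies in fully observed finite-horizon problems. At every local minimum it is an integer, the maximum flow from the initial states to the agent's possible mistakes. We then determine how it enters policy gradient training. With softmax logits the regret is asymptotic to $\kappa/t$, where $\kappa$ is the effective conductance of the same network. For $A$ actions and horizon $H$ we have the sharp bounds $\lambda/(AH)\le\kappa\le(1-1/A)\lambda$. With quadratic logits, training recovers the LLC exactly: the squared weight norm is asymptotic to $\lambda\log t$.

## 1 Introduction

What does the local learning coefficient of a policy count, and does policy gradient count the same thing?

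Elliott, Urdshals, Quarel, Farrugia-Roberts and Murfet (2026) showed that the LLC of the regret controls a generalized Bayesian posterior over policies. They then estimated it numerically along policy gradient runs in a gridworld. Their work does not evaluate the coefficient in any environment, and its link between the coefficient and training is empirical.

Both questions have exact answers in a network built from the environment. The interesting case is that of tied actions, which are common under sparse rewards. An agent can then avoid a mistake either by acting correctly where it could occur or by not going there. This choice makes the regret singular, and it makes the answer a problem about cuts.

Our contributions are as follows.

1. In Section 3 we attach **a network with capacities and resistances** to a policy.
2. In Section 4 we show that **the LLC is the maximum flow of this network**, and read its multiplicity from the residual graph. This covers stochastic transitions and suboptimal local minima.
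3. Also in Section 4, we find **the exact asymptotics of policy gradient**. Softmax training follows the electrical flow, with exact or sampled gradients. Training with quadratic logits computes the LLC.
4. In Section 5 we derive **sharp bounds on the learning curve in terms of the LLC**, and evaluate both invariants in the gridworld of Elliott et al. We also show that finding the least complex optimal policy is NP-hard.

Section 6 discusses earlier work and the limits of these results. Appendix A proves the results of Section 4.

## 2 Background

### 2.1 The Local Learning Coefficient

Write $f\asymp g$ if each is at most a constant multiple of the other. Let $w^*$ be a local minimum of an analytic regret function $G$. Its LLC $\lambda$ and multiplicity $m$ are characterized by

$$\operatorname{vol}\{w\in U: G(w)-G(w^*)\le\epsilon\}\asymp\epsilon^{\lambda}\log(1/\epsilon)^{m-1}\qquad(\epsilon\to0)$$

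for small neighborhoods $U$ (Watanabe, 2009; Lau et al., 2025). The free energy of $U$ under the weight $e^{-nG}$ is then

$$nG(w^*)+\lambda\log n-(m-1)\log\log n+O(1).$$

Elliott et al. prove the corresponding formula for an importance sampling estimate of $G$.

### 2.2 Reinforcement Learning Preliminaries

We consider a finite, fully observed Markov decision problem with initial distribution $\Lambda$ and discount $\gamma\in(0,1]$. There are at most $A$ actions per state and at most $H$ steps per episode. A policy $\pi$ is a point of the product of simplices $\Pi$, and $\pi_e=\pi(a|s)$ for a *pair* $e=(s,a)$. The regret $G(\pi)$ is the optimal expected return minus that of $\pi$. Unless stated otherwise, LLCs are taken on $\Pi$.

We treat two classes of problems.

- **Acyclic problems.** No state can be visited twice, and rewards and transitions are arbitrary. Any finite-horizon problem has this form once the state includes the time. Put $\Delta^\pi(s,a)=V^\pi(s)-Q^\pi(s,a)$. A *mistake* is a pair with $V^*(s)\ne Q^*(s,a)$.
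- **Shortest-path problems.** Transitions are deterministic and $\gamma<1$. The return is $\gamma^{T-1}$ if a goal is reached at step $T\le H$, and zero otherwise. Every initial state is within $H$ steps of a goal. A *mistake* is a pair that does not reduce the distance to the goals. The gridworld of Elliott et al. is of this kind.

When studying a *suboptimal* local minimum $\pi^*$ of an acyclic problem, we instead call $e$ a mistake if $\Delta^{\pi^*}(e)\neq0$.

As in Elliott et al., $q_\pi$ is the law of a trajectory $\tau$, and $g(\tau)=V^*(s_0)-r(\tau)$ is its regret. The return $r(\tau)$ is formed from expected rewards, so $g$ takes finitely many values.

## 3 The Mistake Network

A *walk* is a sequence of pairs that can occur at the start of an episode. A *mistake path* is a walk whose last pair, and no other, is a mistake. Mistake paths never repeat a state. We assume that the set $\mathcal P$ of mistake paths is nonempty, since otherwise $G\equiv0$.

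### 3.1 Capacities

The *deviations* of a policy $\pi^*$ are the pairs in $D=\{e:\pi^*_e=0\}$.

**Definition 1.** The nodes of the *mistake network* are a source, a sink, the states, and the pairs that are not mistakes. Its arcs are:

- from the source to each state in the support of $\Lambda$;
- for each pair $e=(s,a)$, an arc labeled $e$ from $s$ to the sink if $e$ is a mistake, and from $s$ to the node $e$ otherwise;
- from each node $e$ to its possible successor states.

Arcs labeled by deviations have capacity one, and all others have infinite capacity. We keep only the part reachable from the source.

This network is acyclic, and its source–sink paths are the mistake paths. A *cut* is a set of deviations meeting every mistake path.

### 3.2 Resistances

A *unit flow* is a probability distribution on $\mathcal P$, with no capacity constraint. We record it by the probabilities $I_e$ that the path contains $e$. Let $k_s$ be the number of actions in the support of $\pi^*(\cdot|s)$.

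**Definition 2.** For a nonnegative vector $I$ indexed by pairs, let

$$\Theta(I)_{s,a}=\begin{cases}-I_{s,a}&(s,a)\in D,\\[2pt] k_s^{-1}\sum_{b:(s,b)\in D}I_{s,b}&(s,a)\notin D.\end{cases}$$

The *energy* of $I$ is

$$\mathcal E(I)=|\Theta(I)|^2=\sum_{e\in D}I_e^2+\sum_s\frac1{k_s}\Big(\sum_{b:(s,b)\in D}I_{s,b}\Big)^2.$$

The *conductance* of an optimal policy $\pi^*$ is $\kappa(\pi^*)=1/\mathcal E(I^*)$, where $I^*$ is a unit flow of least energy.

In electrical terms, each deviation is a unit resistor, and the deviations at $s$ share a further resistor $1/k_s$ in series. All other arcs are wires, and every arc conducts in one direction only.

## 4 The Flow Formulas

**Theorem 1 (The LLC is a maximum flow).** *Let $\pi^*$ be an optimal policy, or any local minimum of an acyclic problem.*

1. *$\lambda(\pi^*)$ is the maximum flow of the mistake network. Equivalently, it is the size of a smallest cut, and the largest number of mistake paths no two of which share a deviation.*
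2. *Fix a maximum flow. Then $m(\pi^*)+1$ is the number of strongly connected components of its residual graph that contain a node carrying flow, counting the source and the sink as such nodes.*

In particular, both numbers can be computed in polynomial time.

For training, let $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ and write $G(\theta)=G(\pi_\theta)$. We do not assume that the policies $\pi(t)$ of a run converge. Let $\pi^\infty$ be any policy with support $\{e:\limsup_t\pi_e(t)>0\}$, for instance the limit if there is one. For optimal policies, $\lambda$ and $\kappa$ depend only on the support.

Below, $G_0$ and $\eta_0$ are positive constants that depend only on the decision problem.

**Theorem 2 (Softmax policy gradient follows the electrical flow).**

1. *Let $\dot\theta=-\nabla G(\theta)$, and suppose the regret falls below $G_0$ at some time. Then $\pi^\infty$ is optimal and, with $\kappa=\kappa(\pi^\infty)$,*
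$$G(\theta(t))\sim\frac{\kappa}{t},\qquad\frac{\theta(t)}{\log t}\to\kappa\,\Theta(I^*).$$
2. *Assume, as Elliott et al. do, that $g\ge0$ on reachable trajectories. Fix $0<\eta<\eta_0$ and run REINFORCE:*
$$\theta_{n+1}=\theta_n-\eta\,g(\tau_n)\nabla\log q_{\theta_n}(\tau_n),\qquad\tau_n\sim q_{\theta_n}.$$
*The event $\inf_nG(\theta_n)=0$ has probability at least $1-G(\theta_0)/G_0$. Almost surely on this event, $\pi^\infty$ is optimal and*
$$\sum_{i\le n}g(\tau_i)\sim\frac{\kappa}{\eta}\log n,\qquad\frac{\theta_n}{\log n}\to\kappa\,\Theta(I^*).$$

Now make the logits quadratic in the weights, as in a diagonal network of depth two with tied layers.

**Theorem 3 (Quadratic logits compute the LLC).** *Let $\theta_e=-w_e^2$ and $\dot w=-\nabla_wG$, with every $w_e(0)\ne0$. Suppose the regret falls below $G_0$ at some time. Then $\pi^\infty$ is optimal and, with $\lambda=\lambda(\pi^\infty)$,*

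$$|w(t)|^2\sim\lambda\log t,\qquad\int_0^tG\,dt'\sim\frac\lambda4\log\log t.$$

*Moreover, $(w_e(t)^2/\log t)_e$ converges to a convex combination of indicators of minimum cuts.*

So the squared weight norm at time $t$ is asymptotic to the local free energy at sample size $n=t$. In tasks scored by success or failure, the hypothesis on $G_0$ is automatic for both gradient flows.

**Proposition 4.** *Consider a deterministic acyclic problem with $\gamma=1$, whose only reward is $0$ or $1$ at the last step. Then $G\to0$ along the flows of Theorem 2(1) and Theorem 3, from every allowed initial point.*

## 5 Implications of the Flow Formulas

### 5.1 The LLC Bounds the Learning Curve

**Corollary 5.** *Every optimal policy satisfies*

$$\frac{\lambda}{AH}\le\kappa\le\Big(1-\frac1A\Big)\lambda,$$

*and both bounds are attained. In Theorem 2(1) they therefore bound $\lim tG(\theta(t))$.*

*Proof.* A state with a deviation has at most $A-1$ deviations, and $1\le k_s\le A-1$. Hence

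$$\tfrac A{A-1}\textstyle\sum_DI_e^2\le\mathcal E(I)\le A\sum_DI_e^2.$$

A unit flow puts total load at least one on a minimum cut, so $\sum_DI_e^2\ge1/\lambda$. A maximum flow divided by $\lambda$ has $I_e\le1/\lambda$ on $D$ and $\sum I_e\le H$, so it has $\sum_DI_e^2\le H/\lambda$. This proves the inequalities.

The upper bound is attained by a bandit with one losing arm, at a policy that uses all $A-1$ winning arms.

For the lower bound, take a *retry chain* of $H$ states with $\gamma=1$. At each state one action wins, and the other $A-1$ move on, or lose at the last state. The policy that always takes the winning action has $\lambda=A-1$, $m=H$ and $\kappa=(A-1)/(AH)$. ∎

The two invariants can rank policies in opposite orders, because resistances in series add and capacities do not. Let the agent first choose between a two-armed bandit with one losing arm and a three-action retry chain of length $N\ge3$. In both it plays the winning actions.

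| First choice | $\lambda$ | $\kappa$ |
|---|---|---|
| Bandit | $2$ | $\frac12+\frac{2}{4+3N}$ |
| Chain | $3$ | $\frac14+\frac2{3N}$ |

The posterior prefers the first policy, but the second has the smaller policy gradient constant.

### 5.2 Cheese in the Corner

The gridworld of Elliott et al. has $11\times11$ cells. The goal is uniformly placed with probability $\alpha$, and is otherwise in a corner.

For a given goal, the 20 cells in its row or column have three mistakes each, and the other 100 have two each. This makes 260 mistakes. Every other cell can be an initial position, so the mistakes form the unique minimum cut. Every optimal tabular policy therefore has $m=1$ and

$$\lambda=260\quad(\alpha=0),\qquad\lambda=121\cdot260=31460\quad(\alpha>0).$$

Replacing a mistake path by its last pair cannot increase the energy here, so the states conduct in parallel. A state with $b$ mistakes contributes $(1/b+1/k_s)^{-1}$. A deterministic optimal policy thus has $\kappa=245/3$ per possible goal. Neither invariant varies with $\gamma$ or with $\alpha\in(0,1]$.

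The support of $\Lambda$ matters a great deal. Suppose the goal and the only initial cell are in opposite corners. A policy that randomizes over all shortest paths still has $\lambda=260$. A deterministic optimal policy has $\lambda\le60$, since the three unused moves at each of its 20 cells form a cut.

### 5.3 Overparameterized Networks

Theorem 1 transfers to networks that attain their policy at a finite parameter.

**Corollary 6.** *Let $\pi_w(a|s)=f_w(s,a)^2/\sum_bf_w(s,b)^2$, with $f$ analytic. Suppose that at $w^*$ the denominators are nonzero, the Jacobian of $w\mapsto f_w$ is surjective, and $\pi_{w^*}$ is as in Theorem 1. Then the LLC at $w^*$ is half the maximum flow, and the multiplicity is unchanged.*

*Proof.* The $f_e$ with $e\in D$ are part of a coordinate system at $w^*$. By Lemma 8 below, $G-G(w^*)\asymp(\max_P\prod_{e\in P\cap D}|f_e|)^2$. The volume computation in Appendix A.2 applies with $\sqrt\epsilon$ in place of $\epsilon$. ∎

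### 5.4 Finding the Simplest Policy

For large $n$, the posterior concentrates near the optimal policies of least LLC.

**Corollary 7.** *Computing the least LLC of an optimal policy is NP-hard, even for deterministic problems with horizon two and rewards in $\{0,1\}$.*

*Proof.* Take a graph with $M$ edges and no isolated vertices. The initial states are its edges, each with one action leading to each endpoint. A vertex $v$ has one winning action and $\deg v+1$ losing actions.

For each $v$, a cut must contain all $\deg v$ entering actions or all $\deg v+1$ losing actions. Let $S$ be the set of vertices whose entering actions are not all cut. Each initial state has an action that is not a deviation, so $S$ is a vertex cover. The cut has size at least $2M+|S|$.

Conversely, a policy that routes every edge into a cover $S$ and always wins has a cut of this size. So the least LLC is $2M$ plus the vertex cover number, which is NP-hard to compute (Karp, 1972). ∎

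## 6 Discussion

### 6.1 Related Work

**Thresholds and cuts.** The reduction of a monomial threshold to a linear program is classical (Varchenko, 1976; Lin, 2017). The closest precedent for Theorem 1 is the theory of random walks in Dirichlet environment. Under deterministic transitions, a uniformly random policy is such an environment. Tournier (2009) and Sabot (2011) showed that integrability exponents of its Green function are minimum cuts. Theorem 1 is local at a given policy, gives the exact power of the logarithm, and allows stochastic transitions and suboptimal minima.

The description of all minimum cuts by the residual graph is due to Picard and Queyranne (1980). Minimum cut and conductance are the $1$- and $2$-modulus of a family of paths (Duffin, 1962; Albin et al., 2015).

**Policy gradient rates.** Mei et al. (2020) and Liu, Li and Wei (2024) prove rates of order $1/t$ for softmax policy gradient when every state is initial. Lattimore (2026) proves regret bounds for sampled gradients in bandits. Theorem 2 gives the leading constant, with ties and an arbitrary initial distribution. We know of no earlier result that expresses this constant through the environment or relates it to the LLC.

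**Implicit bias.** Linear classifiers favor the $\ell^2$ margin and depth-two diagonal networks favor the $\ell^1$ margin (Soudry et al., 2018; Gunasekar et al., 2018). This contrast underlies Theorems 2 and 3. We borrow the monotone normalized margin from Lyu and Li (2020), the use of definability from Ji and Telgarsky (2020), and the offset in the margin from Cai et al. (2025). Those works give orders of convergence and stationarity of the limiting direction. Here we evaluate the limiting margin, which is not concave, as an invariant of the policy reached.

### 6.2 Open Questions

The exact values above concern parameterizations with an independent coordinate for each pair. They do not predict the LLC of a convolutional softmax network, for which Elliott et al. report estimates near 329 in the optimal phase. The effect of weight sharing on the flow formula remains open.

Theorems 2 and 3 describe the final phase of training. They do not say which optimal policy is reached or how long earlier plateaus last. We have not proved a version of Theorem 3 for sampled gradients.

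## 7 Conclusion

The LLC of a tabular policy counts the disjoint ways in which it could be led into a mistake. Policy gradient responds to the same network. With linear logits it measures the conductance, which the LLC determines up to a factor $AH$. With quadratic logits it measures the LLC itself.

## References

- Albin, Brunner, Perez, Poggi-Corradini, Wiens (2015). Modulus on graphs as a generalization of standard graph theoretic quantities. *Conform. Geom. Dyn.*
- Benaïm, Hofbauer, Sorin (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*
- Cai, Zhou, Wu, Mei, Lindsey, Bartlett (2025). Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075.
- Duffin (1962). The extremal length of a network. *J. Math. Anal. Appl.*
- Elliott, Urdshals, Quarel, Farrugia-Roberts, Murfet (2026). Stagewise reinforcement learning and the geometry of the regret landscape. arXiv:2601.07524.
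- Gunasekar, Lee, Soudry, Srebro (2018). Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*.
- Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Karp (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*.
- Lattimore (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- Lau, Furman, Wang, Murfet, Wei (2025). The local learning coefficient: a singularity-aware complexity measure. *AISTATS*.
- Lin (2017). Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *J. Algebraic Statistics*.
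- Liu, Li, Wei (2024). Elementary analysis of policy gradient methods. arXiv:2404.03372.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mei, Xiao, Szepesvári, Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392.
- Picard, Queyranne (1980). On the structure of all minimum cuts in a network and applications. *Math. Programming Study*.
- Sabot (2011). Random walks in random Dirichlet environment are transient in dimension $d\ge3$. arXiv:0811.4285.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Tournier (2009). Integrability of exit times and ballisticity for random walks in Dirichlet environment. arXiv:0801.2875.
- Varchenko (1976). Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.*
- Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
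- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*

## A Proofs of the Flow Formulas

Throughout, $c$ and $C$ are positive constants.

### A.1 The Regret as a Sum over Paths

For a walk $\omega$, let $\pi^\omega=\prod_{e\in\omega}\pi_e$, with multiplicity.

**Lemma 8.**

1. *On all of $\Pi$ we have $G\asymp\sum_{P\in\mathcal P}\pi^P$. Also $G=\sum_{\omega\in\Omega}c_\omega\pi^\omega$, where each $c_\omega>0$ and $\Omega$ is a finite set of walks that each begin with a mistake path.*
2. *Near a suboptimal local minimum $\pi^*$ of an acyclic problem, $G-G(\pi^*)\asymp\sum_P\pi^P$, with mistakes taken relative to $\pi^*$.*

*Proof.* In a shortest-path problem $G=\sum_\tau g(\tau)q_\pi(\tau)$ with $g\ge0$, and $g(\tau)>0$ exactly when $\tau$ contains a mistake. So $G$ is comparable to the probability of a mistake, and (1) follows.

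In an acyclic problem, fix a policy $\pi^\circ$ and take the mistakes to be the pairs with $\Delta^{\pi^\circ}\ne0$. The performance difference identity (Kakade and Langford, 2002) reads

$$G(\pi)-G(\pi^\circ)=\sum_{s,a}d^\pi(s)\pi(a|s)\Delta^{\pi^\circ}(s,a),\tag{1}$$

where $d^\pi$ is the unnormalized discounted occupancy.

We also need a version stopped at the first mistake. We have

$$V^{\pi^\circ}(s)-V^\pi(s)=\sum_a\pi(a|s)\big[V^{\pi^\circ}(s)-Q^\pi(s,a)\big].$$

If $(s,a)$ is not a mistake, the bracket is $\gamma$ times the expectation of $V^{\pi^\circ}-V^\pi$ at the next state. Iterating, and writing $(s_P,a_P)$ for the last pair of $P$, gives

$$G(\pi)-G(\pi^\circ)=\sum_P\gamma^{|P|-1}\Pr\nolimits_\pi(P)\big[V^{\pi^\circ}(s_P)-Q^\pi(s_P,a_P)\big].\tag{2}$$

Take $\pi^\circ$ optimal at every state. The brackets in (2) are bounded, and at least $\Delta^{\pi^\circ}(s_P,a_P)>0$. This gives the comparison in part (1). Expanding $d^\pi$ in equation (1) over walks gives the exact sum.

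For part (2), take $\pi^\circ=\pi^*$. Suppose some $P$ has $\Delta^{\pi^*}(s_P,a_P)<0$. At each state of $P$, mix $\pi^*$ with the action of $P$, with weight $\epsilon$. By equation (1), the regret changes by $\epsilon\,d^\pi(s_P)\Delta^{\pi^*}(s_P,a_P)<0$, contradicting local minimality. So all brackets in (2) are positive at $\pi^*$, and hence nearby. ∎

### A.2 Proof of Theorem 1

**The volume.** By Lemma 8, every mistake path meets $D$. Use the $\pi_e$ with $e\in D$ as coordinates, together with coordinates along the face containing $\pi^*$. On a small product neighborhood $[0,\delta]^D\times U'$,

$$G-G(\pi^*)\asymp\max_P\prod_{e\in P\cap D}\pi_e.$$

Define

$$\mathcal X=\Big\{x\in\mathbb R_{\ge0}^D:\sum_{e\in P\cap D}x_e\ge1\text{ for all }P\in\mathcal P\Big\}.$$

Let $\lambda_0=\min_{\mathcal X}\sum x_e$, attained on the compact face $F$. By linear programming duality, $\lambda_0$ is the maximum flow.

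Substitute $\pi_e=\delta e^{-Tx_e}$ with $T=\log(1/\epsilon)$. Up to constant factors in $\epsilon$ and in the volume, the sublevel set has volume

$$T^{|D|}\int_{\mathcal X}e^{-T\sum x_e}\,dx=T^{|D|}e^{-\lambda_0T}\int_0^\infty Te^{-T\sigma}v(\sigma)\,d\sigma,$$

where $v(\sigma)$ is the volume of $\{x\in\mathcal X:\sum x_e\le\lambda_0+\sigma\}$.

The distance to a nonempty polyhedron is at most a constant times the violation of its inequalities (Hoffman, 1952). So this set lies within $C\sigma$ of $F$. For $\sigma\le1$ it contains $(1-c\sigma)F+c\sigma B$, where $B$ is a fixed ball in $\mathcal X$. Hence $v(\sigma)\asymp\sigma^{|D|-\dim F}$ for $\sigma\le1$, and $v$ grows at most polynomially.

The volume is therefore comparable to $e^{-\lambda_0T}T^{\dim F}$. So $\lambda=\lambda_0$ and $m=\dim F+1$. The other descriptions in part (1) follow from the max-flow min-cut theorem with integer capacities.

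**The optimal face.** Fix a maximum flow, and extend $x$ by zero to the arcs of infinite capacity. By complementary slackness, $x\in\mathcal X$ lies in $F$ exactly when it vanishes on unsaturated arcs and gives each flow path length one.

Call a function $h$ from nodes to $[0,1]$ a *potential* if it is $0$ at the source, $1$ at the sink, and nonincreasing along residual arcs. Given a potential, set $x_{uv}=h(v)-h(u)$ on arcs carrying flow and $x_{uv}=0$ elsewhere. Then $x\ge0$, $x$ vanishes on unsaturated arcs, and $x_{uv}\ge h(v)-h(u)$ on every arc. Flow paths have length one, so $x\in F$.

Every $x\in F$ arises in this way. Let $h$ be the $x$-distance from the source, truncated at one. Flow paths are shortest paths, so $x_{uv}=h(v)-h(u)$ along them. Together with the vanishing of $x$ on unsaturated arcs, this makes $h$ a potential.

Thus $F$ is affinely isomorphic to the set of restrictions of potentials to nodes carrying flow. Suppose these nodes meet $k$ residual components. The components are partially ordered by reachability, with those of the source and sink at the two extremes. Every monotone assignment with values $0$ and $1$ at the extremes extends to a potential: give each node the largest assigned value reachable from it, or $0$ if there is none.

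These assignments form a polytope of dimension $k-2$, so $m=k-1$. Thresholding $h$ at a uniformly random level also shows that $F$ is the convex hull of the minimum cuts. ∎

### A.3 The Logarithm of the Regret

Let $L(\theta)=-\log G(\theta)$ and

$$\ell(\theta)=\min_{P\in\mathcal P}\sum_{(s,a)\in P}\big(\max_b\theta_{s,b}-\theta_{s,a}\big).$$

By Lemma 8, $L=\ell+O(1)$. Clearing the softmax denominators in the exact sum gives

$$L(\theta)=\log\sum_jd_je^{\langle b_j,\theta\rangle}-\log\sum_ic_ie^{\langle a_i,\theta\rangle},\qquad c_i,d_j>0.\tag{3}$$

By homogeneity, $\ell(\theta)=\max_j\langle b_j,\theta\rangle-\max_i\langle a_i,\theta\rangle$.

**Lemma 9.**

1. *Any function $K$ of the form (3) has bounded first and second derivatives, and $\langle\theta,\nabla K\rangle=K+O(1)$.*
2. *We have $\partial_{s,a}L=I_s\pi(a|s)-I_{s,a}$, where $I=I(\theta)$ is coordinatewise at least some unit flow and $I_s=\sum_aI_{s,a}\le H$.*
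3. *If $G_0$ is small enough, then $|\nabla L|\ge c$ wherever $G\le G_0$.*

*Proof.* (1) Let $f=\log\sum c_ie^{\langle a_i,\theta\rangle}$, and let $\nu_i$ be the normalized terms. The gradient and Hessian of $f$ are the mean and covariance of $a_i$ under $\nu$. Also $\langle\theta,\nabla f\rangle-f=\sum\nu_i\log(\nu_i/c_i)$, which is bounded.

(2) Draw $\omega\in\Omega$ with probability $c_\omega\pi^\omega/G$, and let $I_e$ be the expected number of occurrences of $e$. Differentiating gives the formula. The initial mistake path of $\omega$ supplies the unit flow.

(3) Some $\omega$ has probability at least $1/|\Omega|$. Since $\pi^\omega\le CG$, for small $G$ it contains a pair with $\pi_e\le(CG)^{1/H}$. For this pair, $\partial_eL\le H(CG)^{1/H}-1/|\Omega|$. ∎

### A.4 The Asymptotic Velocity

The next two lemmas apply to any path satisfying

$$\theta(u)=\int_0^u\nabla L(\theta(u'))\,du'+o(u).\tag{4}$$

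The first uses the Lyapunov method for differential inclusions (Benaïm, Hofbauer and Sorin, 2005).

**Lemma 10.** *Under (4), $\theta(u)/u$ converges to a vector $z$ with $\ell(z)=|z|^2$.*

*Proof.* Call an index in (3) *active* at $x$ if it maximizes the exponent in its sum. Let $\mathcal V(x)$ be the subspace on which the active $b_j$ agree and the active $a_i$ agree. It contains $x$. All active differences $b_j-a_i$ have the same orthogonal projection $\zeta(x)$ onto $\mathcal V(x)$, and $\langle x,\zeta(x)\rangle=\ell(x)$. The map $\zeta$ takes finitely many values, so $\mathcal Z=\{z:\zeta(z)=z\}$ is finite. It suffices to prove convergence to a point of $\mathcal Z$.

Consider the curves $\sigma\mapsto2^{-k}\theta(2^k\sigma)$ on $[1,2]$. By (4) and Arzelà–Ascoli, every subsequence has a further subsequence converging uniformly to a Lipschitz curve $x$.

Inactive terms have exponentially small weight in $\nabla L$. So $\dot x(\sigma)$, where it exists, is a convex combination of the differences active at $x(\sigma)$. A Lipschitz function has zero derivative almost everywhere on its zero set. Applied to $\langle b_j-b_{j'},x\rangle$ and $\langle a_i-a_{i'},x\rangle$, this gives $\dot x\in\mathcal V(x)$ almost everywhere. Therefore, almost everywhere,

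$$\dot x=\zeta(x),\qquad\tfrac d{d\sigma}\ell(x)=|\dot x|^2,\qquad\langle x,\dot x\rangle=\ell(x).$$

With $\Phi(v)=\ell(v)-|v|^2/2$, these identities give

$$\frac d{d\sigma}\Phi(x/\sigma)=\frac{|\dot x-x/\sigma|^2}\sigma.$$

So $\Phi(x(2)/2)\ge\Phi(x(1))$, with equality only if $x(\sigma)=\sigma z$ for some $z\in\mathcal Z$.

Put $\varphi_k=\Phi(2^{-k}\theta(2^k))$. This sequence is bounded, and $\liminf(\varphi_{k+1}-\varphi_k)\ge0$. Suppose it does not converge. Choose $\varphi\notin\Phi(\mathcal Z)$ strictly between its lower and upper limits. Then $\varphi_k\ge\varphi>\varphi_{k+1}$ infinitely often, and along these $k$ both terms tend to $\varphi$. The equality case gives $\varphi\in\Phi(\mathcal Z)$, a contradiction.

So $\varphi_k$ converges, and every limit curve is $\sigma z$ with $z\in\mathcal Z$. For large $k$, the ratio $\theta(u)/u$ thus stays near one point of $\mathcal Z$ throughout $[2^k,2^{k+1}]$. Consecutive intervals share an endpoint and $\mathcal Z$ is finite, so this point is eventually constant. ∎

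**Lemma 11.** *If $z\ne0$, then $\pi^\infty$ is optimal and $z=\Theta(I^*)$. In particular $|z|^2=1/\kappa(\pi^\infty)$.*

*Proof.* Let $D$ be the set of deviations of $\pi^\infty$. If $z_{s,a}<\max_bz_{s,b}$, then $\pi(a|s)\to0$, so $(s,a)\in D$. Since $\ell(z)>0$, every mistake path contains such a pair. By Lemma 8, $\pi^\infty$ is optimal.

Let $\bar I$ be a limit point of the averages $u^{-1}\int_0^uI(\theta)$. It dominates a unit flow. By (4) and Lemma 9(2), $z_e=-\bar I_e$ on $D$, and $z$ sums to zero at each state. Off $D$, the entry $z_{s,a}$ equals $\max_bz_{s,b}$. Hence $z=\Theta(\bar I)$. Energy is monotone in $I$, so $|z|^2\ge\mathcal E(I^*)$.

On the other hand, averaging the path sums in $\ell$ over the unit flow $I^*$ gives

$$|z|^2=\ell(z)\le\sum_{(s,a)\in D}I^*_{s,a}\big(\max_bz_{s,b}-z_{s,a}\big)=\langle\Theta(I^*),z\rangle.$$

Therefore $|z-\Theta(I^*)|^2\le\mathcal E(I^*)-|z|^2\le0$. ∎

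### A.5 Proof of Theorem 2

**Exact gradients.** Use the cumulative regret $u=\int_0^tG$ as time, and let dots denote derivatives in $u$. Then $\dot\theta=\nabla L$. This flow exists for all $u$, and $t=\int_0^ue^L$ is a bijection of $[0,\infty)$.

Once $G\le G_0$, Lemma 9(3) shows that $L$ grows at least linearly in $u$. Thus $z\ne0$ and Lemma 11 applies. We now show that $\nabla L$ itself, and not only its average, tends to $z$.

Let $L^z$ be (3) with only the terms active at $z$. Along the flow, $\nabla L-\nabla L^z=O(e^{-cu})$. The function $K=L^z-\langle z,\cdot\rangle$ has the form (3), and its gradient is invariant under translation along $z$. So $y=\theta-uz$ satisfies

$$y=o(u),\qquad\dot y=\nabla K(y)+O(e^{-cu}).$$

Let $S(u)=\int_0^u|\dot y|^2$. Then $K(y)=S+O(1)$, and Lemma 9(1) gives $\langle y,\dot y\rangle\ge S-C$. If $S$ ever exceeds $C$, then from that time on

$$\frac d{du}\log(S-C)\ge\frac{|\dot y|^2}{\langle y,\dot y\rangle}\ge\frac{\langle y,\dot y\rangle}{|y|^2}=\frac d{du}\log|y|.$$

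Then $\frac d{du}|y|\ge(S-C)/|y|$ is bounded below by a positive constant, contradicting $y=o(u)$.

So $\int_0^\infty|\dot y|^2<\infty$. Since $\dot y=\nabla L(\theta)-z$ is Lipschitz in $u$, it tends to zero. Finally,

$$\frac d{dt}\frac1G=|\nabla L|^2\to\frac1\kappa.$$

Hence $G\sim\kappa/t$, $u\sim\kappa\log t$ and $\theta/\log t\to\kappa z$.

**Sampled gradients.** The parameter moves only in episodes with $g>0$. These have probability $p(\theta)\asymp G(\theta)>0$. Let $\vartheta_j$ be the parameter after $j$ such episodes, and $g_j$ the regret of the next one. Conditionally on the past,

$$\mathbb E[\vartheta_{j+1}-\vartheta_j]=\eta\frac Gp\nabla L(\vartheta_j),\qquad\mathbb E[g_j]=\frac Gp.$$

So the vectors $\vartheta_{j+1}-\vartheta_j-\eta g_j\nabla L(\vartheta_j)$ are bounded martingale differences, and their partial sums are almost surely $o(j)$. Put $u_j=\eta\sum_{i<j}g_i\asymp j$. The path equal to $\vartheta_j$ on $[u_j,u_{j+1})$ then satisfies (4), and has a velocity $z$.

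The increments of $\vartheta_j$ are $O(\eta)$. When $G(\vartheta_j)\le G_0$, Taylor expansion of $G=e^{-L}$ and Lemma 9 give, for small $\eta$,

$$\mathbb E[G(\vartheta_{j+1})\mid\vartheta_j]\le(1-2c\eta+C\eta^2)G(\vartheta_j)\le(1-c\eta)G(\vartheta_j).$$

So $(1-c\eta)^{-j}G(\vartheta_j)$, stopped when $G$ first exceeds $G_0$, is a nonnegative supermartingale. With probability at least $1-G(\theta_0)/G_0$ it is never stopped. In that case $G(\vartheta_j)$ almost surely decays geometrically, and $z\ne0$.

Restarting at the first time that $G\le\epsilon$ gives $\Pr(\inf G=0,\ z=0)\le\epsilon/G_0$ for every $\epsilon>0$. So Lemma 11 applies almost surely on the event $\inf G=0$.

The number $N_j$ of episodes spent at $\vartheta_j$ is geometric with parameter $p(\vartheta_j)$. By Borel–Cantelli, $j^{-2}\le N_jp(\vartheta_j)\le j^2$ for all large $j$. Thus

$$\log N_j=L(\vartheta_j)+O(\log j)\sim u_j/\kappa.$$

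The same asymptotic holds for $\log\sum_{i\le j}N_i$. So $u\sim\kappa\log n$ after $n$ episodes, which gives both claims. ∎

### A.6 Proof of Theorem 3

We use the following inequality of Kurdyka (1998, Theorem 1). Let $f$ be a positive $C^1$ function on a bounded open subset of $\mathbb R^d$, definable in an o-minimal structure. Then there are $\epsilon,c>0$ and a positive increasing $C^1$ function $\psi$ with $|\nabla(\psi\circ f)|\ge c$ wherever $f<\epsilon$. Functions built from algebraic operations, $\exp$ and $\log$ are definable in such a structure (Wilkie, 1996).

Write $\mathcal L(w)=L(\theta(w))$ and again use the time $u=\int G$. Then $\dot w=\nabla\mathcal L$. This field has linear growth, so the flow exists for all $u$. By Lemma 9(2), no $w_e$ vanishes and

$$\frac d{du}\log w_e^2=4(I_e-I_s\pi_e),\qquad e=(s,a).\tag{5}$$

**The direction converges.** Put $r=|w|$, $\xi=w/r$ and $\rho=1/r$. Let $Y=\langle\theta,\nabla L\rangle=\frac12\langle w,\nabla\mathcal L\rangle$, so that $|Y|\le Cr^2$. By Lemma 9(1), choose $C_1$ with $1\le Y-\mathcal L+C_1\le2C_1$, and require $G_0\le e^{-C_1}$. Define

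$$M(\xi,\rho)=\rho^2\big(\mathcal L(\xi/\rho)-C_1\big).$$

Differentiation, with $\nabla_\xi$ the gradient on the sphere, gives

$$\dot\xi=\nabla_\xi M,\qquad\partial_\rho M=-2\rho(Y-\mathcal L+C_1),\qquad\dot\rho=-2Y\rho^3=b\,\partial_\rho M,$$

where $b=Y\rho^2/(Y-\mathcal L+C_1)$.

We have $M<Y\rho^2\le C$, and $M>0$ once $G<G_0$. From then on, $M$ increases strictly to a limit $\mu>0$, $\rho$ decreases, and $b$ stays between positive constants. Consequently $\dot M\ge c|\nabla M||\dot\xi|$.

The coordinates $(1+\rho)\xi$ place the trajectory in a bounded annulus, and distort lengths by bounded factors. Apply Kurdyka's inequality there to $\mu-M$, on the open set where it is positive. For large $u$ we get $-\frac d{du}\psi(\mu-M)\ge c|\dot\xi|$. So $\xi$ traces a curve of finite length and converges.

Also $\frac d{du}\log r^2=4Y\rho^2>4M$, so $r\to\infty$. Since $Y\rho^2-M=O(\rho^2)$, we obtain

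$$\log r^2\sim4\mu u,\qquad\mathcal L\sim\mu r^2.\tag{6}$$

**The weights give a cut.** Let $x_e=\lim\xi_e^2$, so that $\sum x_e=1$ and $\ell(-x)=\mu$. Summing (5) over $a$ shows that $\prod_aw_{s,a}^2$ is constant. Hence $\min_ax_{s,a}=0$ at every state, and $\sum_{e\in P}x_e\ge\mu$ for every mistake path $P$.

It also follows that $x_e>0$ implies $\pi_e\to0$. Thus $x$ is supported on the deviations $D$ of $\pi^\infty$, that policy is optimal, and $x/\mu\in\mathcal X$. By Appendix A.2, $\lambda\le1/\mu$.

**The gradients give a flow.** Let $\bar I$ be a limit point of $u^{-1}\int_0^uI$, and let $J\le\bar I$ be a unit flow. For $e\in D$, integrate (5) and use $\pi_e\to0$, $w_e^2\le r^2$ and (6). This gives $\bar I_e\le\mu$. So $J/\mu$ respects the capacities, and $1/\mu\le\lambda$ by Theorem 1. Therefore $\mu=1/\lambda$ and $x/\mu\in F$.

**Returning to the original time.** We have $t=\int_0^ue^{\mathcal L}\le ue^{\mathcal L}$, and $u=O(\log\mathcal L)$ by (6). In the other direction, eventually

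$$\frac d{dt}e^{\mathcal L}=|\nabla\mathcal L|^2\le Cr^2=O(\mathcal L),$$

so $e^{\mathcal L}=O(t\mathcal L)$. Hence $\mathcal L\sim\log t$. By (6), $r^2\sim\lambda\log t$ and $u\sim\frac\lambda4\log\log t$. Finally, $w_e^2/\log t\to x_e/\mu$, and $F$ is the convex hull of the minimum cuts. ∎

### A.7 Proof of Proposition 4

Write $\Delta_e=\Delta^\pi(e)$. By the policy gradient formula, both flows have the form

$$\frac{d\theta_e}{dt}=-\chi_e\,d^\pi(s)\pi_e\Delta_e,$$

with $\chi_e=1$ or $\chi_e=4w_e^2$. The derivative of each $V^\pi(s')$ is a nonnegative combination of the quantities $-\sum_a\pi_{s,a}\Delta_{s,a}\,d\theta_{s,a}/dt\ge0$. So all values are nondecreasing, and every $\Delta_e$ converges.

If $\lim\Delta_e>0$, then $\theta_e$ is eventually nonincreasing, so $\chi_e$ is bounded away from zero. The function $-dG/dt=\sum_e\chi_e(d^\pi(s)\pi_e\Delta_e)^2$ is integrable. Hence $d^\pi(s)\pi_e\Delta_e\to0$ for all such $e$ along some sequence of times. For the other pairs, $\max(\Delta_e,0)\to0$. Since $\sum_a\pi_{s,a}\Delta_{s,a}=0$, it follows that $\sum_ed^\pi(s)\pi_e|\Delta_e|\to0$ along this sequence.

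Transitions are deterministic, so the $-\Delta_e$ are the martingale increments of the return. Computing its variance given the initial state,

$$\sum_s\Lambda(s)V^\pi(s)\big(1-V^\pi(s)\big)=\sum_ed^\pi(s)\pi_e\Delta_e^2\le\sum_ed^\pi(s)\pi_e|\Delta_e|.$$

So the value of each initial state tends to $0$ or $1$. If success is possible from that state, its value starts positive and never decreases, so it tends to $1$. ∎
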